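# Predefined families for functional domain selection: finite-sample error control and a logarithmic limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domain selection for functional data can be carried out by testing a family of subsets with an integrated statistic, and assigning to each point the largest p-value of a subset containing it. It has been argued that a family fixed in advance cannot combine domain selection with strong control of the family-wise error rate (FWER). We show that it can, and we determine how well. We consider two-sample permutation tests on $[0,1]^d$, with i.i.d. continuous errors having atomless marginals. The *thickness* of a family at radius $r$ is the least fraction of a member's volume lying within distance $r$ of one of its points. For any $\eta>0$ and any bound on the ratio of the sample sizes, we construct a predefined family with finite-sample FWER at most $\alpha+\eta$ at every level $\alpha$. Its thickness is of order $1/\log(e/r)$ down to an arbitrarily small prescribed radius, and this order is the best possible. Without the slack $\eta$, or without the bound on the ratio, only polynomial thickness is attainable. Under second-moment conditions, the family detects an effect of height $h$ on a ball of radius $r$ from order $h^{-2}\log(e/r)$ curves. Interval-wise and threshold-wise testing can require order $h^{-2}r^{-d}$.

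**Keywords:** Permutation test, adjusted p-value function, strong control, chaining, lower bound

## 1 Introduction

When two populations of curves or images are compared, a global test tells whether their means differ. Local inference, or *domain selection*, asks where they differ. It involves a continuum of hypotheses. Strong control of the FWER bounds the probability of selecting any point where the means agree, whatever the set of such points may be.

Several methods adapt closed testing (Marcus et al. 1976) to this problem by integrating a pointwise statistic over subsets of the domain. Vsevolozhskaya et al. (2013) use unions of the elements of a partition, Pini and Vantini (2017) use intervals, and Olsen et al. (2023) use balls on manifolds. Abramowicz et al. (2019) unify such methods and prove that the error is controlled on each null set belonging to the family. They also find that admitting all unions of two intervals already makes the adjusted p-value function constant. They conclude, in their Section 4.2, that predefined families cannot deliver strong control and domain selection together. This motivates their threshold-wise testing (TWT), whose family depends on the data and whose stated strong control is asymptotic.

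Outside this framework, finite-sample strong control is available from maximum statistics and minimum p-values (Westfall and Young 1993; Cox and Lee 2008) and from step-down envelopes (Mrkvička et al. 2026). Inside it, we know of no earlier family with both finite-sample strong control and consistent selection, and of no lower bound covering all predefined families.

In this paper we provide both. The starting point is that the null set need not belong to the family. It suffices that every null point lie in a member whose test nearly agrees with one common valid test. The members that we use have most of their volume near a bounded number of anchor points. The rest is spread along a chain approaching the point under consideration. The main work is to show, with no moment or smoothness condition beyond continuity, that the chain can keep a fraction of order $1/\log(e/r)$ of the volume within distance $r$ of that point.

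The proof uses the doubly exponential partitions of generic chaining (Talagrand 2014) and the critical-index technique for threshold functions (Servedio 2007; Diakonikolas et al. 2014). A simpler auxiliary construction passes weights down a tree, as in the inheritance procedure of Goeman and Finos (2012).

Section 2 sets out the problem. Section 3 gives the construction and the lower bounds, and Section 4 translates them into sample sizes. Section 5 concludes. The proofs of the theorems and propositions are in the supplementary material.

## 2 Definitions and the testing problem

Let $D=[0,1]^d$, let $B(t,r)$ be the closed sup-norm ball in $D$, and let $|S|$ denote Lebesgue measure. We observe $n=n_1+n_2$ functions, with $y_i=\mu_1+\varepsilon_i$ in the first sample and $y_i=\mu_2+\varepsilon_i$ in the second. Put $n_*=n_1n_2/n$.

Throughout, $\mu_1$ and $\mu_2$ are continuous, and the errors are i.i.d. continuous random functions such that $\varepsilon_i(t)$ has no atoms for any $t$. The expression "every error law" refers to this class. Write $\mathcal D_0=\{t:\mu_1(t)=\mu_2(t)\}$ and $\mathcal D_1=D\setminus\mathcal D_0$.

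Let $\Omega=\{z\in\{0,1\}^n:\sum_i z_i=n_1\}$ be the set of labellings, and define
$$T_z(t)=\Big\{\frac1{n_1}\sum_i z_iy_i(t)-\frac1{n_2}\sum_i(1-z_i)y_i(t)\Big\}^2 .$$
We write $T$ for the statistic at the observed labelling. A *predefined family* $\mathcal F$ is a nonrandom collection of measurable sets of positive measure covering $D$. As in Abramowicz et al. (2019), set
$$p^S=\frac{\#\{z\in\Omega:\int_S T_z\ge\int_S T\}}{\#\Omega},\qquad \tilde p(t)=\sup_{S\in\mathcal F:\,t\in S}p^S ,$$
and select the points with $\tilde p(t)\le\alpha$. The error rate is
$$\mathrm{FWER}(\alpha)=\mathbb P\{\exists t\in\mathcal D_0:\tilde p(t)\le\alpha\}.$$
The families that we construct are countable, so this event is the projection of a Borel set and is measurable after completion. For other families, use outer probability.

**Definition 2.1.** *The **thickness** of $\mathcal F$ at radius $r\in(0,1]$ is*
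$$\theta(r)=\inf_{S\in\mathcal F}\ \inf_{t\in S}\frac{|S\cap B(t,r)|}{|S|}.$$

Intervals have thickness $r$. Unions of two intervals have thickness zero for $r<1$.

**Definition 2.2.** *Let $\varphi:(0,1]\to(0,1/2]$ be such that $\varphi(r)/r^d$ is bounded. The family $\mathcal F[\varphi]$ consists of all finite unions $S\subseteq D$ of nondegenerate closed cubes with rational vertices such that*
$$|S\cap B(t,r)|\ge\varphi(r)|S|\qquad\text{for all }t\in S,\ r\in(0,1].$$

This family contains all sufficiently small rational cubes, so it covers $D$. Its thickness is at least $\varphi$.

**Definition 2.3.** *A procedure is **consistent on compact sets** if $\sup_{t\in A}\tilde p(t)\to0$ in probability as $n_1,n_2\to\infty$, for every compact $A\subset\mathcal D_1$.*

**Remark 2.1.** Definition 2.6 of Abramowicz et al. (2019) asks for simultaneous selection of the whole interior of $\mathcal D_1$. No procedure can combine this with strong control in general, even asymptotically. Take $d=1$, $\mu_2=0$ and $\mu_1(t)=(t-u)_+$, with errors equal to Brownian motion plus an independent normal constant. Let $E_u$ be the event that the selected rationals in $(0,1)$ are exactly those exceeding $u$. These events are disjoint, and the laws $\mathbb P_u$ are equivalent by the Cameron–Martin theorem. Hence, outside a countable set of $u$, we have $\mathbb P_u(E_u)=0$ at all sample sizes. The two requirements would give $\liminf\mathbb P_u(E_u)\ge1-\alpha$.

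**Remark 2.2.** Some condition such as the absence of atoms is needed. If the errors vanish and the means agree at exactly one point, then $p^S\le2/\#\Omega$ for every set $S$ of positive measure, and no family controls the FWER.

## 3 Thickness and control of the FWER

For $\kappa\in(0,1/2]$ and $r_0\in(0,1]$, define
$$\varphi_{\kappa,r_0}(r)=\frac{\kappa\min\{1,(r/r_0)^d\}}{\log(e/r)}.$$
A cutoff is unavoidable because $|S\cap B(t,r)|\le(2r)^d$. In our main result it can be arbitrarily small at no cost.

**Theorem 3.1.** *For all $d\ge1$, $\rho\in(0,1/2]$ and $\eta\in(0,1)$ there is $\kappa=\kappa(d,\rho,\eta)>0$ such that, for every $r_0\in(0,1]$, the family $\mathcal F[\varphi_{\kappa,r_0}]$ satisfies*
$$\mathrm{FWER}(\alpha)\le\alpha+\eta$$
*for every $\alpha\in(0,1)$, all $\mu_1,\mu_2$, every error law, and all sample sizes with $\min(n_1,n_2)\ge\rho n$.*

Thresholding at $\alpha-\eta$ therefore gives finite-sample strong control at any level $\alpha>\eta$. The null set may be any closed set, including one of measure zero or one with infinitely many components. The next result shows that the logarithm cannot be improved, even for weak control with Gaussian errors.

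**Theorem 3.2.** *Let $r\le1/8$ and $N=\lfloor1/(4r)\rfloor^d$. There is a Gaussian error law of unit variance such that, when $\mu_1=\mu_2$, every predefined family with $\theta(r)>0$ satisfies*
$$\liminf_{n_1=n_2\to\infty}\mathrm{FWER}(\alpha)\ge1-\Big[2\Phi\big(\{\alpha\theta(r)\}^{-1/2}\big)-1\Big]^N,$$
*where $\Phi$ is the standard normal distribution function. Consequently, if $\mathrm{FWER}(\alpha)\le\beta<1$ under $\mu_1=\mu_2$ for all equal sample sizes and all Gaussian error laws, then*
$$\theta(r)\le C(d,\alpha,\beta)/\log(e/r)\qquad\text{for all }r\in(0,1].$$

Theorem 3.1 has two restrictions, the slack $\eta$ and the balance parameter $\rho$. Both are necessary.

**Theorem 3.3.** *The following hold for predefined families.*

1. *If $\mathrm{FWER}(\alpha)\le\alpha$ under $\mu_1=\mu_2$ for all $\alpha$, all equal sample sizes and every error law, then $\theta(r)\le C(d)\,r^{d/4}$ for all $r$.*
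2. *If, for some $\alpha$, the supremum of $\mathrm{FWER}(\alpha)$ under $\mu_1=\mu_2$ over all sample sizes and error laws is less than one, then $\theta(r)\le4(8r)^d/\alpha$ for all $r$.*
3. *With $\varphi(r)=(r/4)^d/4$, the family $\mathcal F[\varphi]$ satisfies $\mathrm{FWER}(\alpha)\le\alpha$ for all $\alpha$, all $\mu_1,\mu_2$, all sample sizes and every error law.*

Table 1 collects these results.

| Control required for all $\alpha$, means and error laws | Sample sizes | Largest possible $\theta(r)$ |
|---|---|---|
| $\alpha+\eta$ | $\min(n_1,n_2)\ge\rho n$ | of order $1/\log(e/r)$ |
| $\alpha$ | $\min(n_1,n_2)\ge\rho n$ | between orders $r^d$ and $r^{d/4}$ |
| $\alpha$, or $\alpha+\eta$ | arbitrary | of order $r^d$ |

Table 1: Limits on predefined families. Constants depend only on $d$, $\rho$ and $\eta\in(0,1)$.

## 4 Consequences for domain selection

### 4.1 Thick families

Let $W(s)$ be the within-sample sum of squares at $s$, and let $V=\max_sW(s)/(n-1)$. Write $\bar\varepsilon_1,\bar\varepsilon_2$ for the sample means of the errors. We say that the errors have *scale $\sigma$ at $(t,r)$* if
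$$\mathbb EV\le\sigma^2,\qquad n_*\,\mathbb E\max_{s\in B(t,r)}\{\bar\varepsilon_1(s)-\bar\varepsilon_2(s)\}^2\le\sigma^2 .$$

**Theorem 4.1.** *Let $\mathcal F$ have positive thickness at every radius.*

1. *If $\mathbb E\|\varepsilon_1\|_\infty^2<\infty$, the procedure is consistent on compact sets.*
2. *If $|\mu_1-\mu_2|\ge h>0$ on $B(t,r)$, the errors have scale $\sigma$ at $(t,r)$, and $n-1\ge2/\alpha$, then*
$$\mathbb P\{\tilde p(t)>\alpha\}\le\frac{12\sigma^2}{\alpha\,n_*h^2\,\theta(r)} .$$

The family of Theorem 3.3(3) thus has strong control with no slack, and it is consistent on compact sets whenever $\mathbb E\|\varepsilon_1\|_\infty^2<\infty$.

For the family of Theorem 3.1, take $\eta=\alpha/2$ and threshold at $\alpha/2$. The FWER is at most $\alpha$. For $r\ge r_0$ and $n-1\ge4/\alpha$, the effect in Theorem 4.1(2) is detected with any prescribed probability below one as soon as
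$$n_*h^2\ge C\sigma^2\log(e/r).\tag{1}$$
Here $C$ depends only on $d,\rho,\alpha$ and that probability.

### 4.2 Comparison with other methods

Thickness is also necessary for power, because a single set with little volume near $t$ can prevent its selection.

**Proposition 4.2.** *Let each error be a standard normal variable, constant over $D$. Suppose that $|\mu_1-\mu_2|\le h$ and that $\mu_1=\mu_2$ outside a measurable set $A$. For every fixed set $S$ of positive measure,*
$$\mathbb P(p^S\le\alpha)\le\alpha+4\bigg\{\Big(n_*h^2\frac{|S\cap A|}{|S|}\Big)^{1/2}+\frac1{n-1}\bigg\}^{1/2}.$$

The families of partition closed testing, interval-wise testing, ball-wise testing with unrestricted radius, and TWT all contain $D$. With the statistic of Section 2, their adjusted p-values are therefore at least $p^D$. Take an effect equal to $h$ on $B(t,r)$, bounded by $h$, and vanishing outside $B(t,2r)$. The errors of Proposition 4.2 have scale one, yet these methods have power at most $\alpha+o(1)$ when $n\to\infty$ and $n_*h^2r^d\to0$. Condition (1) replaces $r^{-d}$ by $\log(e/r)$.

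The classical second-moment argument (see Ingster and Suslina 2003) shows that leaving the framework cannot improve the worst-case order in (1).

**Proposition 4.3.** *Let $r$ and $N$ be as in Theorem 3.2, let $h>0$, and suppose that $n-1\ge\log(N+1)$. Under the error law of that theorem, consider any procedure whose FWER is at most $\alpha$ when $\mu_1=\mu_2=0$. There are a point $t$, with the errors having scale $4$ at $(t,r)$, and means with $\mu_1-\mu_2=h$ on $B(t,r)$, such that*
$$\mathbb P(t\text{ is selected})\le\alpha+\tfrac12\big(e^{n_*h^2}/N\big)^{1/2}.$$

## 5 Conclusions

In the two-sample model, predefined families can combine finite-sample strong control with domain selection in every dimension. With comparable sample sizes and any positive slack, their greatest thickness is of order $1/\log(e/r)$. Under the scale condition of Section 4, this gives the best worst-case detection rate available to any procedure, in the range of Proposition 4.3.

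These are results on the limits of the framework. The constant $\kappa$ produced by the proof is extremely small, and we give no efficient algorithm for evaluating $\tilde p$ exactly. We do not claim a practical advantage over maximum-statistic methods. The exact exponent in the second row of Table 1 remains open.

# Supplementary material

## A Proofs

### A.1 Preliminaries

Let $u_z=\sqrt{n_*}\{z/n_1-(\mathbf 1-z)/n_2\}$. This is a unit vector with zero sum, and $n_*T_z(s)=\langle u_z,y(s)\rangle^2$. By symmetry, the average of $u_zu_z^\top$ over $\Omega$ is $(n-1)^{-1}$ times the projection onto zero-sum vectors. Write $z'\sim z$ if $u_{z'}=\pm u_z$, in which case $T_{z'}\equiv T_z$.

**Lemma A.1.** *Whenever the denominator is positive,*
$$\tilde p(t)\le\frac1{n-1}+\frac{V}{n_*\theta(r)\min_{B(t,r)}T}.$$

*Proof.* The average of $n_*T_z(s)$ over $\Omega$ is $\{W(s)+n_*T(s)\}/(n-1)$. Markov's inequality gives $p^S\le(n-1)^{-1}+V|S|/(n_*\int_ST)$. If $t\in S\in\mathcal F$, then $\int_ST\ge\theta(r)|S|\min_{B(t,r)}T$. ∎

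Call a probability measure *attainable at $t$* if it is a weak limit of uniform distributions on members of $\mathcal F[\varphi]$ containing $t$. Weak limits of measures attainable at $t$ are attainable at $t$.

**Lemma A.2.** *Let $\nu$ be a finitely supported probability measure on $D$ with $\nu(B(x,r/2))\ge2\varphi(r)$ for every atom $x$ and all $r\in(0,1]$. Then $\nu$ is attainable at each of its atoms.*

*Proof.* For small $u>0$, choose disjoint rational cubes $Q_x\ni x$ in $D$, one for each atom, with sides at most $u$ and union $S$. Choose their volumes so that $|Q_x|/|S|$ is at least $\nu\{x\}/2$ and within $u$ of $\nu\{x\}$. Let $t\in Q_x$.

If $r\ge4u$, then $B(t,r)$ contains $Q_{x'}$ for every atom $x'\in B(x,r/2)$. It therefore contains a fraction at least $\varphi(r)$ of $S$.

If $r<4u$, it contains a fraction at least $\nu\{x\}(r/(4u))^d/2$ of $S$. This exceeds $\varphi(r)$ for all small $u$, because $\varphi(r)/r^d$ is bounded.

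Thus $S\in\mathcal F[\varphi]$. Let $u\to0$. ∎

**Reduction to random labels.** For the upper bounds on the FWER, assume $\mathcal D_0\neq\emptyset$ and fix $x_0\in\mathcal D_0$. By exchangeability, we may first draw the errors and then assign them to the samples by an independent uniform $z\in\Omega$. Condition on the errors, and put
$$f_s(z')=\langle u_{z'},\varepsilon(s)\rangle^2,\qquad \Delta_s=f_s(z')-f_s(z),\qquad s\in\mathcal D_0 .$$
On $\mathcal D_0$ we have $n_*T_{z'}(s)=f_s(z')$, whatever the observed labelling $z$. The variables $\varepsilon_i(x_0)$ are independent and atomless, so almost surely
$$\Delta_{x_0}\ne0\quad\text{whenever }z'\not\sim z.\tag{2}$$
Let $z'$ be uniform on $\Omega$ and independent of $z$. Strict inequalities between finitely many integrals of continuous functions persist near a weak limit. Hence, if $\nu$ is supported on $\mathcal D_0$ and attainable at $t$,
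$$\tilde p(t)\ge\mathbb P_{z'}\Big(z'\sim z\ \text{ or }\int\Delta_s\,d\nu(s)>0\Big).\tag{3}$$
Here $\nu$ may depend on $z$. For a probability measure $\lambda$ on $\mathcal D_0$ that does not depend on $z$, the rank
$$p_\lambda(z)=\mathbb P_{z'}\Big(\int\Delta_s\,d\lambda(s)\ge0\Big)$$
satisfies $\mathbb P_z(p_\lambda\le a)\le a$ for all $a\ge0$.

Dyadic cubes are taken half-open, except at the upper boundary of $D$, so that they form nested partitions. For $m\ge1$, the *cells of level $m$* are the nonempty intersections of $\mathcal D_0$ with dyadic cubes of side $2^{-2^m}$. There are at most $2^{d2^m}$ of them. Let $P_m(t)$ be the one containing $t$.

The following key result is proved in Section B.

**Proposition A.3.** *Let $\zeta\in(0,1)$ and $\min(n_1,n_2)\ge\rho n$. There are $J$ and $K\ge1$, depending only on $d,\rho,\zeta$, with the following property. For any fixed continuous errors, one can choose anchors $x_1,\dots,x_J\in\mathcal D_0$, not depending on $z,z'$, and points $s_m(z,t)\in P_m(t)$, such that*
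$$\mathbb P_{z,z'}\Big\{\inf_{t\in\mathcal D_0}\sum_{m\ge1}2^{-m}\Delta_{s_m(z,t)}\ge-K\max_{1\le j\le J}|\Delta_{x_j}|\Big\}\ge1-\zeta .$$

### A.2 Results of Section 3

**Proof of Theorem 3.1.** Apply Proposition A.3 with $\zeta=\eta^2/8$, and put $M=\max_{0\le j\le J}|\Delta_{x_j}|$.

*Step 1: a common test.* Let $w_0,\dots,w_J$ be independent and uniform on $[1,2]$. For fixed $(z,z')$, condition on all weights except one whose index attains $M$. This gives $\mathbb P_w(|\sum_jw_j\Delta_{x_j}|<\zeta M/2)\le\zeta$. By Fubini's theorem, we can fix the weights so that $\lambda=\sum_jw_j\delta_{x_j}/\sum_jw_j$ satisfies
$$\Big|\int\Delta_s\,d\lambda\Big|\ge aM,\qquad a=\frac{\zeta}{4(J+1)},\tag{4}$$
with probability at least $1-\zeta$. Call $(z,z')$ *good* if both (4) and the event of Proposition A.3 hold. Put $\gamma=a/(4K)$ and $\kappa=\gamma/12$, and define
$$\nu_{z,t}=(1-\gamma)\lambda+\gamma\sum_{m\ge1}2^{-m}\delta_{s_m(z,t)} .$$

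*Step 2: $\nu_{z,t}$ is attainable at $t$.* Obtain $\nu_q$ by moving to $t$ the total mass $\gamma2^{-q}$ of the terms with $m>q$. Then $\nu_q\to\nu_{z,t}$. Given $r'\le1/2$, let $k\ge1$ be least with $2^{-2^k}\le r'$, so that $2^k\le3\log(e/r')$. We claim that $\nu_q(B(x,r'))\ge\gamma2^{-k}$ at every atom $x$.

Each anchor has mass at least $(1-\gamma)/\{2(J+1)\}\ge\gamma$. A point $s_m$ with $m\le\min(k,q)$ has mass at least $\gamma2^{-k}$, and so does $t$ if $q\le k$. In every remaining case $k<q$ and $x\in P_k(t)$, so $B(x,r')$ contains the atom $s_k$. This proves the claim.

Taking $r'=r/2$ gives
$$\nu_q(B(x,r/2))\ge\frac{\gamma}{6\log(e/r)}\ge2\varphi_{\kappa,r_0}(r).$$
By Lemma A.2, each $\nu_q$ is attainable at $t$, and hence so is $\nu_{z,t}$.

*Step 3: comparison of p-values.* Suppose that $(z,z')$ is good, $z'\not\sim z$ and $\int\Delta_s\,d\lambda\ge0$. By (2), $M>0$. For every $t\in\mathcal D_0$,
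$$\int\Delta_s\,d\nu_{z,t}\ge(1-\gamma)aM-\gamma KM>0 .$$
Let $b(z)$ be the proportion of $z'$ for which the pair is not good. By (3), $\tilde p(t)\ge p_\lambda(z)-b(z)$ for all $t\in\mathcal D_0$. Since $\mathbb Eb(z)\le2\zeta$, the conditional probability of a false selection is at most
$$\mathbb P(p_\lambda\le\alpha+\eta/2)+\mathbb P(b>\eta/2)\le\alpha+\eta/2+4\zeta/\eta=\alpha+\eta .$$
Average over the errors. ∎

**Bumps.** The lower bounds use the following functions. For $r\le1/8$, divide $D$ into $N=\lfloor1/(4r)\rfloor^d\ge\max\{2,(8r)^{-d}\}$ equal cubes with centres $t_j$. Let $\psi_j:D\to[0,1]$ be continuous, equal to one on $B(t_j,r)$, and zero outside the interior of the $j$th cube. Some errors below are not centred, but centring them changes no statistic.

**Proof of Theorem 3.2.** With independent standard normal coefficients, take
$$\varepsilon=\sum_{j=1}^N\xi_j\psi_j+\xi_0\Big(1-\sum_{j=1}^N\psi_j^2\Big)^{1/2}.\tag{5}$$
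The within-sample covariance matrix of the coefficients tends to the identity, so $V\to1$ in probability. On $B(t_j,r)$ we have $n_*T=Z_j^2$, where $Z_1,\dots,Z_N$ are independent standard normal variables. By Lemma A.1,
$$\liminf\mathrm{FWER}(\alpha)\ge\mathbb P\big[\max_jZ_j^2>1/\{\alpha\theta(r)\}\big],$$
which is the stated bound.

If this probability is at most $\beta$, then $x=\{\alpha\theta(r)\}^{-1/2}$ satisfies $2N\{1-\Phi(x)\}\le-\log(1-\beta)$. Once $N$ exceeds a constant depending on $\beta$, this forces $x^2\ge\log N$, that is, $\theta(r)\le1/(\alpha\log N)$. For the remaining radii use $\theta(r)\le1$. ∎

**Proof of Theorem 3.3.** In parts 1 and 2, write $\theta=\theta(r)$ and assume $\theta>0$.

*Part 1.* We may assume $r\le1/8$ and $N\ge16$. Take $n_1=n_2=k$, where $k+1=\lfloor\sqrt N\rfloor$. Let an error be the constant $2$ with probability $1/2$, and otherwise a uniformly chosen bump $\psi_j$. We remove the atoms at the end.

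Let $E$ be the event that exactly $k-1$ curves are constant and the other $k+1$ are distinct bumps. Since $\binom{k+1}{2}/N\le1/2$,
$$\mathbb P(E)\ge\tfrac12\tbinom{2k}{k-1}4^{-k}\ge ck^{-1/2}$$
for an absolute constant $c>0$. On $E$, let $\Psi\le1$ be the sum of the bumps present. Exactly $2(k+1)$ labellings keep the constant curves together. If the bump joining them is $\psi_j$, then
$$k^2T_z=(2k-2-\Psi+2\psi_j)^2=(2k-2-\Psi)^2+8(k-1)\psi_j\ge(2k-3)^2 .$$
Every other labelling has $k^2T_z\le(2k-5)^2$ throughout $D$.

With probability $2(k+1)\mathbb P(E)/\#\Omega$, the event $E$ holds and the observed labelling is of the first kind, with some bump $\psi_j$. On any member $S\ni t_j$, the average of $\psi_j$ is at least $\theta$. At most $2/\theta$ bumps have average at least $\theta/2$ on $S$. So all but $4/\theta$ labellings have an averaged statistic below the observed one, by a positive margin not depending on $S$. Hence $\tilde p(t_j)\le\alpha_0:=4/(\theta\,\#\Omega)$.

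Now add $u\xi_i$ to the $i$th error, with independent standard normal $\xi_i$ and $u>0$. The marginals become atomless. Because of the margin,
$$\liminf_{u\to0}\mathrm{FWER}(\alpha_0)\ge2c\sqrt k/\#\Omega .$$
The left side is at most $\alpha_0$, by hypothesis if $\alpha_0<1$ and trivially otherwise. Thus $\theta\le2/(c\sqrt k)\le C(d)r^{d/4}$.

*Part 2.* We may assume $r\le1/8$. Take $n_1=1$ and $\varepsilon_i=\psi_{J_i}+u\xi_i$, with independent $J_i$ uniform on $\{1,\dots,N\}$ and standard normal $\xi_i$. As $n_2\to\infty$, we have $n_*\to1$ and $V\to\max_s\operatorname{Var}\varepsilon_1(s)\le1/N+u^2$. On $B(t_{J_1},r)$, the statistic $T$ is constant and tends to $(1-1/N+u\xi_1)^2$.

Letting next $u\to0$, the bound of Lemma A.1 at $t_{J_1}$ has limit superior at most $4/(N\theta)$. If $\theta>4/(\alpha N)$, the FWER can therefore be made arbitrarily close to one. So $\theta\le4/(\alpha N)\le4(8r)^d/\alpha$.

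*Part 3.* Give $D$ mass one. Let each dyadic cube meeting $\mathcal D_0$ divide its mass equally among its children that meet $\mathcal D_0$. Every such cube of side $2^{-q}$ receives at least $2^{-dq}$. Form $\lambda_q$ by placing the mass of each of these cubes at one of its points in $\mathcal D_0$. By uniform continuity of test functions, $\lambda_q$ converges weakly to a measure $\lambda_\infty$ on $\mathcal D_0$ that does not depend on the chosen points.

By (2), all but finitely many $w\in(0,1/2)$ make $\lambda=(1-w)\lambda_\infty+w\delta_{x_0}$ satisfy $\int\Delta_s\,d\lambda\ne0$ for all pairs $z'\not\sim z$. Fix such a $w$.

Given $t\in\mathcal D_0$, use $t$ as the point of its cube, and let $\nu_q=(1-w)\lambda_q+w\delta_{x_0}$ with $2^{-dq}\le w$. At every atom $x$ and for $r'\le1/2$,
$$\nu_q(B(x,r'))\ge(r'/2)^d/2 .$$
Indeed, if $r'\ge2^{-q}$, the ball contains the dyadic cube around $x$ with side in $(r'/2,r']$. Otherwise the mass of $x$ itself suffices.

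Lemma A.2 now shows that $\lambda$ is attainable at every $t\in\mathcal D_0$. By (3), $\tilde p(t)\ge p_\lambda(z)$ throughout $\mathcal D_0$, which proves the claim. ∎

### A.3 Results of Section 4

**Proof of Theorem 4.1.** For part 1, choose $r,h>0$ such that $|\mu_1-\mu_2|\ge h$ within distance $r$ of $A$. The law of large numbers in $C(D)$ gives $\|\bar\varepsilon_1-\bar\varepsilon_2\|_\infty\to0$ in probability. Also $\mathbb EV\le2\mathbb E\|\varepsilon_1\|_\infty^2$. Apply Lemma A.1 simultaneously to all $t\in A$.

For part 2, Markov's inequality shows that $\min_{B(t,r)}T\ge h^2/4$ except with probability $4\sigma^2/(n_*h^2)$. Likewise $V\le\alpha n_*h^2\theta(r)/8$ except with probability $8\sigma^2/\{\alpha n_*h^2\theta(r)\}$. When both hold, Lemma A.1 gives $\tilde p(t)\le\alpha$. ∎

**Proof of Proposition 4.2.** Let $z$ be the observed labelling. Put $Z_{z'}=\langle u_{z'},\varepsilon\rangle$, $c_{z'}=\langle u_{z'},u_z\rangle$ and $x=(n_*h^2|S\cap A|/|S|)^{1/2}$. Then
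$$\langle u_{z'},y(s)\rangle=Z_{z'}+c_{z'}\sqrt{n_*}\,\{\mu_1(s)-\mu_2(s)\}.$$
By the triangle inequality, $(n_*\int_ST_{z'}/|S|)^{1/2}$ is within $x$ of $|Z_{z'}|$. Hence $p^S\ge p_0-b$, where $p_0$ is the valid permutation p-value based on $|Z_{z'}|$, and $b$ is the proportion of $z'$ with $\big||Z_{z'}|-|Z_z|\big|\le2x$.

The average of $c_{z'}^2$ is $1/(n-1)$, so $|c_{z'}|>1/2$ for a proportion at most $4/(n-1)$. For the other labellings, the normal variables $Z_{z'}\pm Z_z$ have variance at least one. Therefore $\mathbb Eb\le4x+4/(n-1)$. Finally, $\mathbb P(p^S\le\alpha)\le\alpha+u+\mathbb Eb/u$ for all $u>0$. Optimize over $u$. ∎

**Proof of Proposition 4.3.** Use the errors (5). Let $W_j\sim\chi^2_{n-2}$ be the within-sample sum of squares of the $j$th coefficient. By Cauchy–Schwarz, $W(s)\le2\max_{0\le j\le N}W_j$. Since $\mathbb Ee^{W_j/4}=2^{(n-2)/2}$,
$$\mathbb EV\le\frac{8\log(N+1)+4(n-2)\log2}{n-1}\le11 .$$
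The second expectation in the definition of scale equals one. So the errors have scale $4$ at every $(t_j,r)$.

Let $\mathbb P_0$ correspond to zero means, and $\mathbb P_j$ to $\mu_1=n_2h\psi_j/n$ and $\mu_2=-n_1h\psi_j/n$. These alternatives shift disjoint blocks of the Gaussian coefficients, each by a vector of squared length $n_*h^2$. The chi-square divergence of $N^{-1}\sum_j\mathbb P_j$ from $\mathbb P_0$ is thus $(e^{n_*h^2}-1)/N$. Total variation is at most half its square root, so
$$\frac1N\sum_j\mathbb P_j(t_j\text{ is selected})\le\frac1N\sum_j\mathbb P_j(\text{some point is selected})\le\alpha+\tfrac12(e^{n_*h^2}/N)^{1/2}.\qquad∎$$

## B Proof of Proposition A.3

### B.1 Conventions

For $n$ below any fixed $n_0(\rho,\zeta)$ the proposition is immediate. Take $s_m(z,t)=t$ and $K=1$, and include for each pair $(z,z')$ an anchor maximizing $|\Delta_s|$. We therefore assume that $n$ is large.

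We shall condition on coordinates of $z$, but their total number will be bounded in terms of $\rho$ and $\zeta$. Under each such conditional law, the set $I$ of free coordinates has at least $n/2$ elements. These coordinates are uniform subject to a fixed proportion $\pi\in[\rho/2,1-\rho/2]$ of ones. Lemmas B.1 and B.2 apply to any of these laws. Positive constants $c,C,c_0$ depend only on $\rho$, and $\operatorname{sd}$ denotes standard deviation.

Let $b$ be supported on $I$ with zero sum, and let $R=\langle b,z\rangle$. Then
$$\mathbb ER=0,\qquad\operatorname{Var}R\ge c\|b\|^2,\qquad\mathbb Ee^R\le e^{\|b\|^2/4},\qquad\mathbb ER^8\le C\|b\|^8 .\tag{6}$$
The first two statements are the usual moment formulas for sampling without replacement. For the third, the coordinates are negatively associated (Joag-Dev and Proschan 1983). Thus the expectation of a product of nonnegative functions of distinct coordinates, all monotone in the same direction, is at most the product of the expectations. Apply this and Hoeffding's lemma to the positive and negative parts of $b$, and combine them by Cauchy–Schwarz. The fourth statement follows from the third.

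We use two further published results. The Kolmogorov distance between $R$ and $N(0,\pi(1-\pi)\|b\|^2)$ is at most $C\sum_i|b_i|^3/\|b\|^3$ (Höglund 1978). A nonconstant polynomial $Q$ of degree at most two in a normal variable satisfies $\mathbb P(|Q|\le u\operatorname{sd}Q)\le C\sqrt u$ (Carbery and Wright 2001). The event below confines $R$ to at most two intervals. Hence, for $b\ne0$, real $g,x$ and $u>0$,
$$\mathbb P\big\{|(g+R)^2-x|\le u\|b\|(|g|+\|b\|)\big\}\le C\big(\sqrt u+\|b\|_\infty/\|b\|\big).\tag{7}$$

### B.2 A single squared statistic

Each $f_s$ has the form $f=\ell^2$, with $\ell(z)=a_0+\sum_{j\in I}a_jz_j$. Choose $i\in I$ such that $a_i$ is farthest from the average of $(a_j)_{j\in I}$. Let $b$ be the restriction of $a$ to $I\setminus\{i\}$, centred on that set. Since $\sum_{j\in I}z_j$ is fixed,
$$\ell=A(z_i)+R,\qquad R=\langle b,z\rangle,$$
for a function $A$ on $\{0,1\}$. The difference $A(1)-A(0)$ equals $a_i$ minus the average of the other coefficients. By the choice of $i$, its absolute value is at least $\|b\|_\infty$. Put $A_*=\max(|A(0)|,|A(1)|)$ and $v=\operatorname{sd}f$.

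**Lemma B.1.** *We have $|A(1)^2-A(0)^2|+A_*\|b\|+\|b\|^2\le Cv$. Consequently $\mathbb E(f-\mathbb Ef)^4\le Cv^4$ and, with $0/0=0$,*
$$|f-\mathbb Ef-R^2|\le Cv\,(1+|R|/\|b\|).\tag{8}$$

*Proof.* We first show that $A_*\|b\|+\|b\|^2\le Cv$, assuming $b\neq0$. Both values of $z_i$ have probability at least $c$. Condition on the one attaining $A_*$ and use (6) to obtain
$$v\ge cA_*\|b\|-C\|b\|^2 .$$
It therefore suffices to prove $v\ge c\|b\|^2$.

Suppose that $\|b\|_\infty\le\tau_0\|b\|$, for a sufficiently small constant $\tau_0=\tau_0(\rho)$. Then (7), applied conditionally on $z_i$, gives $\mathbb P(|f-\mathbb Ef|\le c\|b\|^2)\le1/2$, as required.

Otherwise, take $j$ with $|b_j|=\|b\|_\infty>\tau_0\|b\|$. At most $4/\tau_0^2$ entries of $b$ exceed $|b_j|/2$ in absolute value. Since $n$ is large, there are two further indices $i',j'\in I$ with $|b_{i'}|,|b_{j'}|\le|b_j|/2$. Both $|a_i-a_{i'}|$ and $|a_j-a_{j'}|$ are then at least $|b_j|/2$.

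The event $\{z_i\ne z_{i'},\,z_j\ne z_{j'}\}$ has probability at least $c$. Given this event and all other coordinates,
$$f=\{g+\xi(a_i-a_{i'})/2+\xi'(a_j-a_{j'})/2\}^2,$$
where $g$ is constant and $\xi,\xi'$ are independent fair signs. The coefficient of $\xi\xi'$ has absolute value at least $b_j^2/8$. Again $v\ge c\|b\|^2$.

Next, $\operatorname{sd}\{A(z_i)^2\}\le v+C(A_*\|b\|+\|b\|^2)\le Cv$, which bounds $|A(1)^2-A(0)^2|$. Both consequences follow from (6) and the identity
$$f-\mathbb Ef-R^2=A(z_i)^2-\mathbb EA(z_i)^2+2A(z_i)R-\mathbb ER^2 .\qquad∎$$

A permutation distribution can have large atoms, so $f$ need not avoid a given value with high probability. The next lemma gives a constant probability of doing so, on an event determined by boundedly many coordinates. This will allow repeated trials.

**Lemma B.2.** *Let $\tau\in(0,1/2)$. There is $H\subset I$, with at most $2+4\tau^{-2}\log(1/\tau)$ elements, such that for every real $x$ some event $E$ determined by $z_H$ satisfies*
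$$\mathbb P(E)\ge c_0,\qquad\mathbb P(E,\ |f-x|<\tau^3v)\le C\tau .$$

*Proof.* Assume $v>0$. Start with $H=\{i\}$ and $b'=b$. While $\|b'\|>\tau^2\|b\|$ and $\|b'\|_\infty>\tau\|b'\|$, move an index maximizing $|b'_j|$ into $H$ and centre the remaining entries. Each step multiplies $\|b'\|^2$ by at most $1-\tau^2$, which gives the bound on the size of $H$.

At termination $\ell=g+\langle b',z\rangle$, where $g=\mathbb E(\ell\mid z_H)$. By (6),
$$v':=\operatorname{sd}(f\mid z_H)\le C\|b'\|(|g|+\|b'\|).\tag{9}$$

Let $U=\mathbb E\{(f-x)^2\mid z_H\}$. Then $\mathbb EU\ge v^2$, and Lemma B.1 gives $\mathbb EU^2\le\mathbb E(f-x)^4\le C(\mathbb EU)^2$. By the Paley–Zygmund inequality, $E=\{U\ge v^2/2\}$ has probability at least $c_0$.

On $E\cap\{v'\le\tau v\}$ we have $|\mathbb E(f\mid z_H)-x|\ge v/2$. There, Chebyshev's inequality gives $\mathbb P(|f-x|<v/4\mid z_H)\le16\tau^2$. Since $\tau^3<1/4$, it remains to treat $\{v'>\tau v\}$.

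If $\|b'\|\le\tau^2\|b\|$, use $\mathbb E|g|\le A_*+C\|b\|$. Then (9) and Lemma B.1 give $\mathbb Ev'\le C\tau^2v$, so $\mathbb P(v'>\tau v)\le C\tau$.

Otherwise $\|b'\|_\infty\le\tau\|b'\|$. On $\{v'>\tau v\}$, (9) gives $\tau^3v\le C\tau^2\|b'\|(|g|+\|b'\|)$. By (7), $\mathbb P(|f-x|<\tau^3v\mid z_H)\le C\tau$ there. ∎

### B.3 Choosing the chains

A union bound over the cells of level $m$ costs a factor of order $2^m$, which is not summable against the weights $2^{-m}$. We avoid this loss by charging different levels to orthogonal subspaces. In this lemma $z$ is uniform on all of $\Omega$.

**Lemma B.3.** *Let $b_s\in\mathbb R^n$, $s\in\mathcal D_0$, be zero-sum vectors of norm at most $\beta$. There are a function $\Xi\ge1$ on $\Omega$ and points $s_m=s_m(z,t)\in P_m(t)$ such that, for all $z,z',t,m$,*
$$\sum_{k\ge1}2^{-k}\langle b_{s_k},z\rangle^2\le30\beta^2\,\Xi(z),\qquad\langle b_{s_m},z'\rangle^2\le2^{m+1}\|b_{s_m}\|^2\,\Xi(z').\tag{10}$$
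*Moreover, for $x\ge1$,*
$$\mathbb P\{\Xi(z)>x\}\le\sum_{m\ge1}\exp\big[-2^m\{x/2-(d+1/2)\log2\}\big].\tag{11}$$

*Proof.* Assume $\beta>0$, and write $\Pi_F$ for orthogonal projection onto $F$. Recursively, we attach to each cell $P$ of level $m$ a list of $2^m$ candidate points and a subspace $F_P$ of dimension at most $2^m$.

Let $F_1,\dots,F_{m-1}$ be the mutually orthogonal subspaces attached to the ancestors of $P$, and put $G_0=\{0\}$. For $l=1,\dots,2^m$, define
$$Q_l(s)=\sum_{j<m}2^{j/2}\|\Pi_{F_j}b_s\|+2^{m/2}\|\Pi_{G_{l-1}}b_s\| .$$
Choose $q_l\in P$ with $Q_l(q_l)\le\inf_PQ_l+\beta$. Let $e_l$ be the component of $b_{q_l}$ orthogonal to $F_1+\dots+F_{m-1}+G_{l-1}$, and put $G_l=G_{l-1}+\operatorname{span}(e_l)$. Finally set $F_P=G_{2^m}$. Define
$$\Xi(z)=\max\Big\{1,\ \sup_m\max_{P\text{ of level }m}2^{-m}\|\Pi_{F_P}z\|^2\Big\}.$$

All vectors of $F_P$ have zero sum. With an independent standard Gaussian vector $Y$, (6) gives
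$$\mathbb Ee^{\|\Pi_{F_P}z\|^2/2}=\mathbb Ee^{\langle\Pi_{F_P}Y,z\rangle}\le\mathbb Ee^{\|\Pi_{F_P}Y\|^2/4}=2^{(\dim F_P)/2}.$$
Markov's inequality and a union bound yield (11). For each candidate, $b_{q_l}$ lies in $F_1\oplus\dots\oplus F_{m-1}\oplus F_P$. By Cauchy–Schwarz, the second bound in (10) therefore holds for all candidates.

The $e_l$ are orthogonal, lie in $F_P$, and have norm at most $\beta$. Thus $\sum_l\langle e_l,z\rangle^2\le\beta^22^m\Xi(z)$, and some $l$ has $|\langle e_l,z\rangle|\le\beta\,\Xi(z)^{1/2}$. For $t\in P$, set $s_m(z,t)=q_l$ with this $l$.

Write $a_j=\|\Pi_{F_{P_j(t)}}b_t\|$, so that $\sum_ja_j^2\le\beta^2$. Decomposing $b_{q_l}$ and using $Q_l(q_l)\le Q_l(t)+\beta$, we get
$$|\langle b_{s_m},z\rangle|\le\Xi(z)^{1/2}\{Q_l(q_l)+\beta\}\le\Xi(z)^{1/2}\Big(2\beta+\sum_{j\le m}2^{j/2}a_j\Big).$$
Multiply by $2^{-m/2}$ and take the $\ell^2$ norm over $m$. By Young's convolution inequality, the result is at most
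$$\Xi(z)^{1/2}\beta\{2+(1-2^{-1/2})^{-1}\}\le\{30\,\Xi(z)\}^{1/2}\beta .\qquad∎$$

### B.4 Choosing the anchors

We now prove Proposition A.3. All maxima over $s\in\mathcal D_0$ below are attained, by continuity and compactness. Let $M$ denote the maximum of $|\Delta_x|$ over all anchors $x$ chosen in Steps 1 and 2.

*Step 1: conditional fluctuations.* Choose $L$, and then $\tau$, so that $(1-c_0)^L+LC\tau\le\zeta/5$, with the constants of Lemma B.2. Put $H_0=\emptyset$. Given $H_k$, let
$$v_k(z)=\max_s\operatorname{sd}(f_s\mid z_{H_k}).$$
For $k<L$ and each value $\omega$ of $z_{H_k}$, choose a maximizer $x_{k,\omega}$ as an anchor. Apply Lemma B.2 to $f_{x_{k,\omega}}$ under the law given $z_{H_k}=\omega$. Let $H_{k+1}$ be the union of $H_k$ and all the resulting sets. The size of $H=H_L$ and the number of anchors are bounded in terms of $\rho$ and $\zeta$.

Condition on $z'$. In round $k$, use Lemma B.2 with $x=f_{x_{k,\omega}}(z')$, where $\omega=z_{H_k}$. We obtain an event $E_k$ determined by $(z',z_{H_{k+1}})$, with
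$$\mathbb P(E_k\mid z',z_{H_k})\ge c_0,\qquad\mathbb P\{E_k,\ M<\tau^3v_k(z)\}\le C\tau .$$
The probability that no $E_k$ occurs is at most $(1-c_0)^L$. Hence, with probability at least $1-\zeta/5$, some $k<L$ satisfies $M\ge\tau^3v_k(z)$.

Every value of $z_H$ has probability at least $(\rho/2)^{\#H}$. The law of total variance therefore gives $v_L(z)\le(\rho/2)^{-\#H/2}v_k(z)$. The same argument applies with $z$ and $z'$ interchanged. Thus, for some $K_1=K_1(\rho,\zeta)$,
$$v_L(z)+v_L(z')\le K_1M\tag{12}$$
with probability at least $1-2\zeta/5$.

*Step 2: conditional means.* Write $\bar f_s(z)=\mathbb E(f_s\mid z_H)$. For each of the $4^{\#H}$ values of $(z_H,z'_H)$, add an anchor maximizing $|\bar f_s(z')-\bar f_s(z)|$. Apply Chebyshev's inequality at this anchor, conditionally on $(z_H,z'_H)$. With probability at least $1-\zeta/5$,
$$\max_s|\bar f_s(z')-\bar f_s(z)|\le M+(5/\zeta)^{1/2}\{v_L(z)+v_L(z')\}.\tag{13}$$

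*Step 3: the chains.* Decompose each $f_s$ as in Section B.2, conditionally on $z_H$. The resulting vector $b_s$ depends only on the coefficients outside $H$, and hence not on the value of $z_H$. By Lemma B.1, $\beta=\sup_s\|b_s\|$ satisfies $\beta^2\le Cv_L(z)$ for every $z$. Apply Lemma B.3 to these vectors to obtain $s_m=s_m(z,t)$.

By (8) and both bounds in (10),
$$\sum_m2^{-m}\{f_{s_m}(z)-\bar f_{s_m}(z)\}\le C\,\Xi(z)v_L(z).$$
At $z'$ we need only a lower bound, so the nonnegative term $R^2$ in (8) can be dropped. The second bound in (10) then gives
$$\sum_m2^{-m}\{f_{s_m}(z')-\bar f_{s_m}(z')\}\ge-C\,\Xi(z')v_L(z').$$
Consequently, for all $t\in\mathcal D_0$ simultaneously,
$$\sum_m2^{-m}\Delta_{s_m}\ge-\max_s|\bar f_s(z')-\bar f_s(z)|-C\{\Xi(z)v_L(z)+\Xi(z')v_L(z')\}.$$

By (11), there is $K_2=K_2(d,\zeta)$ such that $\Xi(z),\Xi(z')\le K_2$ with probability at least $1-2\zeta/5$. Together with (12) and (13), this shows that, with probability at least $1-\zeta$, the right side is at least $-KM$ for a constant $K=K(d,\rho,\zeta)$. Repeating anchors if necessary makes their number a fixed $J$. ∎
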